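# PROVABLY LEAVING THE KERNEL REGIME VIA SINGLE-SAMPLE SPECTRAL-GD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training guarantees for Spectral-GD and Muon on wide networks keep the weights near initialization and treat the final oscillation of the loss as an error floor. We prove that this oscillation can be the phase in which the network learns. We study a wide two-layer squared-ReLU network, started arbitrarily deep in the kernel regime and trained by Spectral-GD on single samples, each used twice in a row. There is no weight decay and no noise is added to the gradients. At effective step length $\eta$, the network fits the data in $O(1/\eta)$ steps with a kernel predictor. On the time scale $1/\eta^2$, while the training loss stays $O(\eta^2)$, the oscillation removes the neurons with negative output weights. The network then learns a generic positive teacher, of any width, from $\widetilde O(d)$ samples. After a constant shift of the labels, it learns the whole Barron ball of the activation from polynomially many samples. Small-step SGD from the same initialization stays in the kernel regime forever, and for every $k$ it needs $\Omega(d^k)$ samples to reach a suitable constant accuracy.

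## 1 INTRODUCTION

Muon (Jordan et al., 2024) moves a weight matrix along a polar factor. Without momentum it reduces to Spectral-GD (Bernstein & Newhouse, 2024),

$$W_{t+1}=W_t-\eta\,\mathrm{Polar}(G_t),\qquad \mathrm{Polar}(U\Sigma V^\top)=UV^\top, \tag{1}$$

where $G_t$ is a loss gradient, written in compact SVD form. Anonymous (2026) showed that (1) drives the training loss of a wide two-layer ReLU network below any target, so the direction of the gradient suffices for fitting. In their experiments the loss then oscillates for tens of thousands of steps. Their proof confines the weights to a ball around initialization, and it does so only up to the iteration budget.

This leaves two questions. What happens to the network during the oscillation? Does discarding the size of the gradient change what the network can learn? We answer both for a single-sample form of (1).

**Existing theory for Spectral-GD and Muon.** Roy & Chakraborty (2026) prove a training-loss guarantee with momentum and Newton–Schulz steps. They list the regime in which features move as open. Gonon et al. (2026) explain the loss floor on quadratics. Kumar (2026) observes that features keep improving during polar oscillations, and proves recovery of a teacher subspace in a population mean-field model. None of these works bounds the test error of a nonlinear network trained on a finite sample.

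**The kernel regime and ways out of it.** At large output scale, gradient descent acts as a kernel method (Jacot et al., 2018; Chizat et al., 2019). It then inherits the limits of such methods (Kamath et al., 2020; Ghorbani et al., 2021). Generalization long after fitting is called grokking (Power et al., 2022). A late exit from the kernel regime has been proved under weight decay (Lyu et al., 2024; Boursier et al., 2025), and under fresh label noise for diagonal linear networks (Li et al., 2022). Wei et al. (2019) separate explicitly regularized networks from their tangent kernel.

The closest work on our mechanism is Arora et al. (2022), who show that normalized gradient descent drifts along a manifold of minimizers and reduces sharpness. See also Josz (2026), and Wen et al. (2023) for single-sample sharpness-aware minimization. Identifying such a drift does not tell us where it ends in a nonlinear network, or whether the endpoint generalizes.

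**Theorem (Informal Statement of the Main Result).** *Train a sufficiently wide squared-ReLU network, with output weights $\pm\alpha$ and any sufficiently large output scale, by single-sample Spectral-GD with each sample used twice in a row. Let a generic positive teacher label $n=\widetilde O(d/\varepsilon^2)$ random inputs. The training loss is $O((\alpha\eta)^2)$ after $O((\alpha\eta)^{-1})$ steps. The predictor is close to a kernel predictor until step $(\alpha\eta)^{-2}$. From step $O((\alpha\eta)^{-2})$ on, and for an exponentially long time, the test error is at most $\varepsilon$.*

**Comparison with mean-field guarantees.** We show that the oscillation follows the gradient flow of $\sum_i\log\|\nabla_Wf(x_i)\|_F^2$ on the set of interpolating networks. Global optimality results for wide networks (Chizat & Bach, 2018; Petit et al., 2026) concern objectives that are convex in the distribution of neurons, and they assume that the flow converges. Our objective is concave in that distribution. We prove that its flow converges, and then adapt the escape argument of Chizat & Bach to show that the limit is a global minimizer. The statistical step uses the observation of Gamarnik et al. (2021) that fitting data with nonnegative output weights controls the norm.

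**Scope.** Our setting differs from that of Anonymous (2026) in the activation and in the use of single samples. A single-sample gradient has rank one, so its polar factor is its normalization. We prove nothing about larger batches or momentum. Using each sample twice is essential to our proof; Dandi et al. (2024) and Lee et al. (2024) use such repetition for a different purpose. The sample complexity and the dependence on the step length are explicit. The width threshold and the remaining constants are not, and we make no claim of polynomial running time.

**Organization.** Section 2 gives the setting and Section 3 the results. Section 4 states four lemmas and derives the main theorem from them. Appendix A proves the lemmas, Appendix B treats SGD, and Appendix C proves the statistical bounds.

## 2 MATHEMATICAL SETUP

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^d$ with $d\ge2$, and $z_+=\max\{z,0\}$. The constants $c,C>0$ may change from line to line.

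**Model and loss.** The data are $(x_i,y_i)\in\mathbb S\times\mathbb R$ for $i\in[n]$. The network and the loss are

$$f(x;W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(w_r^\top x),\qquad \sigma(z)=z_+^2,\qquad L=\sum_{i=1}^n\ell_i,\qquad \ell_i(W)=\tfrac12\big(y_i-f(x_i;W)\big)^2 .$$

The width $m$ is even. Half of the fixed weights $a_r$ equal $\alpha$ and half equal $-\alpha$. The $w_r(0)$ are independent $\mathcal N(0,I_d)$ vectors.

The *output scale* is $\Lambda=\alpha\sqrt m$. The kernel regime is that of large $m$ and large $\Lambda$, and the width condition of Anonymous (2026) amounts to lower bounds on these two numbers. We fix any large $\Lambda$ and then take $m$ large. The *mass* and *negative mass* of the network are

$$N(W)=\frac\Lambda m\sum_r|w_r|^2,\qquad N_-(W)=\frac\Lambda m\sum_{r:\,a_r<0}|w_r|^2 .$$

At initialization $N_-\approx\Lambda d/2$.

**Algorithm.** Training consists of *visits* $k=0,1,\dots$ to samples $i_k$. The visits are grouped into *epochs* of length $n$, each of which runs through all samples. The orders are arbitrary and fixed in advance, so by conditioning this includes random reshuffling. Visit $k$ consists of two steps,

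$$W_{t+1}=W_t-\kappa_k\eta\,\mathrm{Polar}\big(\nabla\ell_{i_k}(W_t)\big),\qquad t=2k,\ 2k+1 . \tag{2}$$

The factors $\kappa_k$ are uniform on $[1,2]$ and independent of each other and of $W_0$. Since $\nabla\ell_i$ has rank one,

$$-\mathrm{Polar}(\nabla\ell_i)=\operatorname{sgn}\big(y_i-f(x_i;W)\big)\,\frac{\nabla_Wf(x_i;W)}{\|\nabla_Wf(x_i;W)\|_F}.$$

At an exactly zero residual we break the tie by using this formula with $\operatorname{sgn}(0)=1$. On rank-one matrices, Muon's Frobenius-normalized Newton–Schulz map returns a fixed positive multiple of the polar factor, so (2) covers that map too.

### 2.1 NTK DEFINITIONS

We treat all widths at once. Take a probability space carrying a uniform sign $b\in\{\pm1\}$. A *state* is a square-integrable random vector $\theta\in\mathbb R^d$ on this space. States form a Hilbert space with $\|\theta\|^2=\mathbb E|\theta|^2$. Define

$$u(x;\theta)=\mathbb E\big[b\,\sigma(\theta^\top x)\big],\qquad u_i=u(x_i;\theta),\qquad s_i=\mathbb E\,\sigma(\theta^\top x_i),\qquad e=\bar y-u,\qquad \bar y=y/\Lambda .$$

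A finite network is the state $\theta=w_r$ with $b=\operatorname{sgn}a_r$ and $r$ uniform on $[m]$. For this state $f(x;W)=\Lambda u(x;\theta)$. The gradients are

$$\nabla u_i=2b\,(\theta^\top x_i)_+x_i,\qquad \nabla s_i=2(\theta^\top x_i)_+x_i .$$

**Definition 1 (Tangent kernel).** Let $J\Delta=(\langle\nabla u_i,\Delta\rangle)_i$ and $H=JJ^*$. Thus $H_{ii}=4s_i$. The *reference state* $\theta^\circ=g$ is a standard Gaussian vector independent of $b$. It satisfies $u(\cdot\,;\theta^\circ)=0$, and its kernel is
$$K^\infty(x,x')=4\,x^\top x'\,\mathbb E\big[(g^\top x)_+(g^\top x')_+\big].$$
The space of *kernel predictors* is $\mathcal K=\operatorname{span}\{K^\infty(x_i,\cdot):i\in[n]\}$.

In this notation one step of (2) is

$$\theta\leftarrow\theta+\kappa_kh\operatorname{sgn}(e_i)\,\frac{\nabla u_i}{\sqrt{H_{ii}}},\qquad h=\frac\eta{\sqrt m}=\frac{\alpha\eta}\Lambda . \tag{3}$$

We write $\theta_k$ for the state at the start of visit $k$.

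**Definition 2 (Slow flow).** Where $H\succ0$, put

$$Q=e^\top H^{-1}e,\qquad J^\dagger=J^*H^{-1},\qquad \Pi=I-J^\dagger J,\qquad R=\sum_i\log s_i,\qquad V=-\Pi\nabla R .$$

We use the same formula for $R$ whenever all $s_i>0$. The *slow flow* is $\dot\theta=V(\theta)$. It preserves $e$ and satisfies $\dot R=-\|V\|^2$. Since $s_i\ge u_i$, a state that interpolates positive labels has $R\ge R_{\min}:=\sum_i\log\bar y_i$.

**Remark.** Let $\mathcal U(\rho,\lambda)=\{\theta:\|\theta\|\le\rho,\ H\succeq\lambda I\}$. The maps $\nabla u_i$ and $\nabla s_i$ are 2-Lipschitz. Hence $u$, $s_i^{\pm1}$, $H^{\pm1}$, $J^\dagger$, $\Pi$, $R$ and $V$ are bounded and Lipschitz on $\mathcal U(\rho,\lambda)$. Also, $\mathcal U(2\rho,\lambda/2)$ contains a $c$-neighbourhood of $\mathcal U(\rho,\lambda)$. These constants depend only on $n,\rho,\lambda$. They do not depend on the probability space or on the labels.

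### 2.2 ASSUMPTIONS

**Assumption 1 (Inputs).** *No two inputs are parallel, and $c_X:=\min_{v\in\mathbb S}\sum_i\sigma(v^\top x_i)>0$.*

The functions $w\mapsto\sigma(w^\top x_i)$ are then linearly independent. Indeed, near a point that lies on the hyperplane $w^\top x_i=0$ and on no other such hyperplane, only the $i$-th function fails to be $C^2$. For $p\in\mathbb R^n$ we have $p^\top H(\theta^\circ)p=\mathbb E|\nabla_g\sum_ip_i\sigma(g^\top x_i)|^2$. Therefore $\lambda_0:=\lambda_{\min}(H(\theta^\circ))>0$.

A *positive network* is a function $\int\sigma(v^\top x)\,d\nu(v)$, where $\nu$ is a finite nonnegative measure on $\mathbb S$.

**Assumption 2 (Labels).** *The vector $y$ lies in the cone $\mathcal C\subset\mathbb R^n$ of values of positive networks at the inputs.*

By linear independence, $\mathcal C$ has nonempty interior.

## 3 MAIN RESULT: THE OSCILLATION LEAVES THE KERNEL REGIME

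Distances to $\mathcal K$ are measured in the supremum norm on $\mathbb S$.

**Theorem 3.1 (Fitting, plateau and escape).** *Let Assumption 1 hold. For Lebesgue-almost every $y\in\mathcal C$ there are $C,\Lambda_0\ge1$, depending only on the data, with the following property.*

*For every $\Lambda\ge\Lambda_0$ and $\varepsilon,\delta\in(0,1)$ there are $m_0,\eta_0,\tau,C'>0$ such that, if $m\ge m_0$, $\alpha\sqrt m=\Lambda$ and $\alpha\eta\le\eta_0$, then with probability at least $1-\delta$ the iterates (2) satisfy, for all $t\le\exp((\alpha\eta)^{-1/2})$:*

1. *$L(W_t)\le C'(\alpha\eta)^2$ if $t\ge C(\alpha\eta)^{-1}$;*
2. *$\operatorname{dist}(f(\cdot\,;W_t),\mathcal K)\le C/\Lambda$ if $t\le(\alpha\eta)^{-2}$;*
3. *$N_-(W_t)\le\varepsilon$ if $t\ge\tau(\alpha\eta)^{-2}$.*

For a fixed $\eta$, the condition $\alpha\eta\le\eta_0$ holds at all large widths. The next result shows that the escape is caused by discarding the size of the gradient.

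**Proposition 3.2 (SGD never leaves).** *The constants $C,\Lambda_0,m_0$ can be chosen so that the following also holds, for some $c>0$ depending only on the data. Delete $\mathrm{Polar}$ from (2), and suppose $\alpha^2\eta\le c$. With probability at least $1-\delta$, $L(W_t)\to0$ and $\operatorname{dist}(f(\cdot\,;W_t),\mathcal K)\le C/\Lambda$ for every $t\ge0$.*

To pass from almost every label vector to a given teacher $f^\star$, we perturb the teacher once, by an arbitrarily small amount. Fix a dense sequence $(v_j)$ in $\mathbb S$ and independent $U_j\sim\mathrm{Unif}[0,1]$. For $\chi>0$ set

$$y_i=\tilde f(x_i),\qquad \tilde f(x)=f^\star(x)+\chi\sum_{j\ge1}2^{-j}U_j\,\sigma(v_j^\top x). \tag{4}$$

Let the inputs be independent and uniform on $\mathbb S$, and write $\mathrm{Err}(f)=\mathbb E_x(f(x)-f^\star(x))^2$.

**Theorem 3.3 (Sample complexity).**

*(a) Let $f^\star$ be any positive network with $\mathbb E_xf^\star\le1$. Let $\varepsilon,\delta\in(0,1)$ and $0<\chi\le\varepsilon/2$, and suppose*
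$$n\ge C_0\,\frac{d}{\varepsilon^2\delta^2}\log^3\frac d{\varepsilon\delta},$$
*where $C_0$ is an absolute constant. With probability at least $1-\delta$, Theorem 3.1 applies to the data (4), and every network with $L(W)\le1/n$ and $N_-(W)\le1$ has $\mathrm{Err}\le\varepsilon$. In particular, for small $\alpha\eta$, all the iterates in part 3 of Theorem 3.1 have test error at most $\varepsilon$.*

*(b) For every odd $k\ge3$ there is $\varepsilon_k>0$ such that the following holds for large $d$. Let $f^\star(x)=2d\,\sigma(v^\top x)$, with $v$ uniform on $\mathbb S$ and independent of the inputs. With probability $1-O_k(n/d^k)$, every element of $\mathcal K$ has $\mathrm{Err}\ge\varepsilon_k$. The same holds with any fixed kernel in place of $K^\infty$.*

The teacher in (b) has mean one, so both parts apply to it. Take $n=\widetilde O(d)$ and $\Lambda$ large. Spectral-GD then fits the data, keeps a test error of at least $\varepsilon_3/2$ until step $(\alpha\eta)^{-2}$, and later reaches test error $\varepsilon$. SGD keeps a test error of at least $\varepsilon_k/2$ forever whenever $n=o(d^k)$.

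**Remark (Teachers of either sign).** Let $f^\star=\int\sigma(v^\top x)\,d\nu(v)$ for a signed measure $\nu$ of total variation at most $B$. These functions form the Barron ball of $\sigma$ (cf. Bach, 2017). Completing $v$ to an orthonormal basis $v,o_2,\dots,o_d$ gives, on $\mathbb S$,

$$1-\sigma(v^\top x)=\sigma(-v^\top x)+\sum_{j\ge2}\big(\sigma(o_j^\top x)+\sigma(-o_j^\top x)\big).$$

So $(f^\star+B)/(2B)$ is a positive network with mean at most one. Training on these shifted and rescaled labels learns $f^\star$ to error $\varepsilon$ from $\widetilde O(dB^4/\varepsilon^2)$ samples, at fixed $\delta$.

## 4 INTERMEDIATE LEMMAS

Assumption 1 is in force throughout. The first two lemmas concern the slow flow, and the last two concern the algorithm.

**Lemma 4.1 (Geometry at all widths).** *For almost every $y\in\mathcal C$, all $y_i$ are positive and the following statements hold for every $\Lambda>0$. The constants do not depend on the probability space.*

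*(a) For every $R_1$ there are $\rho,\lambda,\zeta_1>0$ such that each state with $|e|\le\zeta_1$ and $R\le R_1$ lies in $\mathcal U(\rho,\lambda)$. The slow flow from such a state exists for all time.*

*(b) For every $R_*$ there are $c,C>0$ and $\beta\in(0,1)$ such that $|R-R_*|^\beta\le C\|V\|$ at each state with $e=0$ and $|R-R_*|\le c$.*

*(c) For every small $\varepsilon'>0$ there are $\zeta_2,c>0$ such that $\|V\|\ge c$ at each state with $|e|\le\zeta_2$ and $\varepsilon'/2\le R-R_{\min}\le\varepsilon'$.*

The proof is in Appendix A.1. Fix such a $y$ from now on.

Let $\mathcal T$ be the set of pairs $T=(T_+,T_-)$ of positively homogeneous maps of $\mathbb R^d$ with $\operatorname{Lip}(T_\pm-\mathrm{id})\le1/2$. These maps are homeomorphisms. By Arzelà–Ascoli, $\mathcal T$ is compact under uniform convergence on $\mathbb S$. The state $\theta^T=T_b(g)$ depends continuously on $T$, so $\mathcal T_0=\{T\in\mathcal T:e(\theta^T)=0\}$ is also compact.

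**Lemma 4.2 (Global convergence).** *Along the slow flow from $\theta^T$, the value of $R$ decreases to $R_{\min}$, uniformly over $T\in\mathcal T_0$.*

The proof is in Appendix A.2.

**Lemma 4.3 (Residual descent).** *Fix $\mathcal U=\mathcal U(\rho,\lambda)$. There are $c_1,C_1>0$, depending only on $n,\rho,\lambda$, such that the following holds for small $h$. If an epoch starts in $\mathcal U$ with $\sqrt Q\le c_1$, then $\sqrt Q$ varies by at most $C_1h$ during the epoch. If also $\sqrt Q\ge C_1h$ at its start, the epoch lowers $\sqrt Q$ by at least $c_1h$.*

The proof is in Appendix A.3. By induction, if $\sqrt Q\le A_0h$ at the start of one epoch, then for small $h$

$$\sqrt Q\le(A_0+3C_1)h\quad\text{for as long as the epochs keep starting in }\mathcal U. \tag{5}$$

**Lemma 4.4 (The oscillation follows the slow flow).** *Fix $\mathcal U=\mathcal U(\rho,\lambda)$ and $A,\bar\tau>0$, and put $\tau_h=7h^2/(6n)$. Call visit $j$ regular if $\theta_j\in\mathcal U$ and $|e(\theta_j)|\le Ah$. For small $h$ and any initial state, with probability at least $1-\exp(-h^{-1/2})$,*

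$$\Big\|\theta_{k'}-\theta_k-\tau_h\sum_{j=k}^{k'-1}V(\theta_j)\Big\|\le Ch^{1/4} \tag{6}$$

*for all $k<k'\le\exp(h^{-1/2})$ such that $(k'-k)\tau_h\le\bar\tau$ and visits $k,\dots,k'-1$ are regular. Here $C$ depends only on $n,\rho,\lambda,A,\bar\tau$.*

The proof is in Appendix A.4. Let $\varphi$ be a solution of the slow flow that stays in $\mathcal U$. Since $V$ is bounded and Lipschitz there, (6) and the discrete Grönwall inequality give

$$\|\theta_{k'}-\varphi((k'-k)\tau_h)\|\le C\big(\|\theta_k-\varphi(0)\|+h^{1/4}\big). \tag{7}$$

### 4.1 Proof of the main theorem

Steps 1 and 2 treat the fitting phase. Step 3 fixes the constants, Step 4 follows the slow flow, and Step 5 reads off the three claims.

*Proof of Theorem 3.1.* For each sign, couple the empirical law of the initial neurons optimally with $\mathcal N(0,I_d)$. This places all iterates and $\theta^\circ$ on one probability space. Empirical laws converge in 2-Wasserstein distance. So for any $\zeta>0$ and all large $m$,

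$$\|\theta_0-\theta^\circ\|\le\zeta \tag{8}$$

with probability at least $1-\delta/2$. Condition on such an initialization. We take $\zeta,h\le\Lambda^{-2}$. The symbol $o(1)$ denotes a quantity that tends to zero with $\zeta$ and $h$, at fixed $\Lambda$ and $\varepsilon$, uniformly in $m$.

**Step 1: Fitting.** In Steps 1 and 2 the constants do not depend on $\Lambda$. Choose a ball $\mathcal B$ around $\theta^\circ$, of fixed radius, inside $\mathcal U(\sqrt d+1,\lambda_0/2)$.

Since $u(\cdot\,;\theta^\circ)=0$, we have $\sqrt{Q(\theta_0)}\le C/\Lambda$. By Lemma 4.3, while the iterates stay in $\mathcal B$, each epoch lowers $\sqrt Q$ by $c_1h$ until $\sqrt Q\le C_1h$. This takes at most $C/(\Lambda h)$ steps, of total length at most $C/\Lambda$. For large $\Lambda_0$ the iterates therefore do stay in $\mathcal B$. We obtain an epoch start $k_0\le C/(\alpha\eta)$ with $\sqrt{Q(\theta_{k_0})}\le C_1h$.

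**Step 2: The fitted state.** Each step so far has the form $p_t\nabla u_{i(t)}$, with the gradient evaluated within $C/\Lambda$ of $\theta^\circ$. Moreover $\sum_t|p_t|\le C/\Lambda$. So every iterate up to visit $k_0$ equals

$$\theta^\circ+\sum_tp_t\nabla u_{i(t)}(\theta^\circ)+O(\Lambda^{-2}),$$

where the sum runs over the earlier steps. Expanding $u(x;\cdot)$ at $\theta^\circ$ gives, uniformly in $x\in\mathbb S$,

$$f(x)=\Lambda\sum_tp_tK^\infty(x_{i(t)},x)+O(1/\Lambda). \tag{9}$$

Each step also acts on individual neurons, by the map $w\mapsto w+\gamma_tb\,(w^\top x_{i(t)})_+x_{i(t)}$ with $\gamma_t=2p_t$. For large $\Lambda_0$ the composition $T$ of these maps satisfies
$$\operatorname{Lip}(T_\pm-\mathrm{id})\le\prod_t(1+|\gamma_t|)-1\le\tfrac12 .$$
Thus $\theta_{k_0}=T_b(\theta_0)$ with $T\in\mathcal T$. It follows that $\|\theta_{k_0}-\theta^T\|\le2\zeta$ and $|e(\theta^T)|\le C(h+\zeta)$. By compactness of $\mathcal T$, the set $\mathcal T_0$ is nonempty and

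$$\|\theta_{k_0}-\theta^{T'}\|=o(1)\quad\text{for some }T'\in\mathcal T_0 . \tag{10}$$

**Step 3: Constants.** Apply Lemma 4.1(a) with $R_1=1+\max_{T\in\mathcal T_0}R(\theta^T)$ to obtain $\rho,\lambda,\zeta_1$. Put $\mathcal U_1=\mathcal U(2\rho,\lambda/2)$. By (5), there is $A$ such that $|e|\le Ah$ at every step from visit $k_0$ on, for as long as the epochs start in $\mathcal U_1$.

Fix a small $\varepsilon'\le1$, to be specified in Step 5. By Lemmas 4.2 and 4.1(c), there is $\tau_1\ge2$ such that the slow flow satisfies $R\le R_{\min}+\varepsilon'/2$ from time $\tau_1$ on, for two kinds of starting point:

- any $\theta^T$ with $T\in\mathcal T_0$;
- any state with $|e|\le\min\{\zeta_1,\zeta_2\}$ and $R\le R_{\min}+\varepsilon'$.

All of these flows stay in $\mathcal U(\rho,\lambda)$. We now work on the event of Lemma 4.4 for $\mathcal U_1$, $A$ and $\bar\tau=\tau_1+1$. Its probability exceeds $1-\delta/2$ for small $h$.

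**Step 4: Following the flow.** Split the visits from $k_0$ on into windows of length $K=\lceil\tau_1/\tau_h\rceil$.

In the first window, compare the iterates with the flow from $\theta^{T'}$. Visit $k_0$ is regular. Suppose that visits $k_0,\dots,k'-1$ are regular. By (7) and (10), $\theta_{k'}$ is within $o(1)$ of the flow, so it lies in $\mathcal U_1$. By the choice of $A$, visit $k'$ is regular too. Hence the whole window is regular. Since $R$ is Lipschitz on $\mathcal U_1$, the window ends with $R\le R_{\min}+\varepsilon'$.

In each later window, compare with the flow from the window's first iterate. This is a starting point of the second kind. The same induction shows that the window is regular, that $R\le R_{\min}+2\varepsilon'$ at all of its steps, and that it again ends with $R\le R_{\min}+\varepsilon'$. The constants are the same in every window. The argument continues up to visit $\exp(h^{-1/2})$, which covers the stated horizon because $h\le\alpha\eta$.

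**Step 5: The three claims.** From visit $k_0$ on, $L=\Lambda^2|e|^2/2\le A^2(\alpha\eta)^2/2$. This is part 1.

Up to visit $k_0$, part 2 follows from (9). Now let $k_0\le k\le(\alpha\eta)^{-2}$, so that $(k-k_0)\tau_h\le2\Lambda^{-2}$. On $\mathcal B$ the bound on $\|V\|$ does not depend on $\Lambda$. For small $h$, (6) therefore gives $\|\theta_k-\theta_{k_0}\|\le C\Lambda^{-2}$ as long as the earlier iterates are in $\mathcal B$. For large $\Lambda_0$ this keeps them in $\mathcal B$. So $f=\Lambda u$ changes by at most $C/\Lambda$, which proves part 2.

After the first window, $\sum_i\log(s_i/u_i)\le2\varepsilon'+o(1)\le3\varepsilon'$. Each term is nonnegative, so $s_i\le e^{3\varepsilon'}u_i$. By the definition of $c_X$,

$$2c_XN_-\le\Lambda\sum_i(s_i-u_i)\le(e^{3\varepsilon'}-1)\sum_i\big(y_i+o(1)\big).$$

For small $\varepsilon'$ this gives $N_-\le\varepsilon$. The first window ends at step $2(k_0+K)=O((\alpha\eta)^{-2})$. This is part 3. ∎

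## 5 CONCLUSION

Once the data are fitted, SGD stops and Spectral-GD keeps taking full-length steps. In our setting these steps cancel to first order. Their second-order remainder removes the cancellation between positive and negative neurons, and with it the kernel regime. At small constant accuracy, the sample complexity falls from an arbitrarily high power of $d$ to nearly linear.

It remains open whether polar factors of higher rank, or momentum, have the same effect. Explicit width and time bounds for structured teachers are also open.

## A PROOFS OF THE INTERMEDIATE LEMMAS

### A.1 Geometry at all widths

*Proof of Lemma 4.1.*

**Reduction to one width.** For a state $\theta$ define

$$M^\pm_{ij}=\mathbb E\big[\mathbb 1\{b=\pm1\}(\theta^\top x_i)_+(\theta^\top x_j)_+\big].$$

Then $u_i=M^+_{ii}-M^-_{ii}$ and $s_i=M^+_{ii}+M^-_{ii}$. Also

$$H_{ij}=\langle\nabla s_i,\nabla s_j\rangle=4x_i^\top x_j\,(M^++M^-)_{ij},\qquad \langle\nabla u_i,\nabla s_j\rangle=4x_i^\top x_j\,(M^+-M^-)_{ij}.$$

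So $M^\pm$ determine $e$, $H$, $R$ and $\|V\|^2=\|\nabla R\|^2-(J\nabla R)^\top H^{-1}J\nabla R$.

By homogeneity, $M^\pm$ equals $\mathbb E[\mathbb 1\{b=\pm1\}|\theta|^2]$ times an average over $v\in\mathbb S$ of the matrices $((v^\top x_i)_+(v^\top x_j)_+)_{ij}$. By Carathéodory's theorem, this average is a convex combination of $n^2+1$ such matrices. Hence every state has a *copy* of width $\bar m=2(n^2+1)$ with the same $\|\theta\|$, $e$, $H$, $R$ and $\|V\|$. It suffices to prove the bounds at width $\bar m$.

**Generic labels.** The hyperplanes $w_r^\top x_i=0$ split $\mathbb R^{d\bar m}$ into finitely many relatively open faces. On each face $u$ is a polynomial map. A critical point of the $C^1$ map $u$ is critical for the restriction of $u$ to its face. By Sard's theorem, the critical values of $u$ form a null set. This set is a cone, since $u$ is positively homogeneous.

Discard this set and the coordinate hyperplanes. For the remaining $y\in\mathcal C$ and every $\Lambda$, all $\bar y_i$ are positive, and $e=0$ implies $H\succ0$.

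**Part (a).** Suppose $|e|\le\min_i\bar y_i/2$ and $R\le R_1$. Then $s_i\ge\bar y_i/2$ for every $i$, so the bound on $R$ bounds each $s_i$ from above. Also $c_X\|\theta\|^2\le\sum_is_i$. At width $\bar m$ these states therefore form a compact set. On it, $\lambda_{\min}(H)$ is continuous, and it is positive where $e=0$. So it is bounded below where $|e|$ is small.

The slow flow preserves $e$ and decreases $R$. It therefore stays in $\mathcal U(\rho,\lambda)$. Since $V$ is bounded and Lipschitz on a $c$-neighbourhood of this set, the flow exists for all time.

**Part (b).** We use Theorem 3.1 of Bolte et al. (2007). Let $\phi:\mathbb R^D\to\mathbb R\cup\{\infty\}$ be subanalytic, with closed domain, and continuous on its domain. Then near each critical point $z$ we have $|\phi-\phi(z)|^\beta\le C\operatorname{dist}(0,\partial\phi)$ for some $\beta<1$, where $\partial\phi$ is the limiting subdifferential.

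Take $\phi=R$ on $\{e=0\}$ and $\phi=\infty$ elsewhere. The domain is a closed semialgebraic $C^1$ manifold on which $s_i\ge\bar y_i>0$. So the hypotheses hold, and $\operatorname{dist}(0,\partial\phi)=\|V\|$. Near a noncritical point the inequality is trivial.

Cover the compact set $\{e=0,\ R=R_*\}$ by finitely many such neighbourhoods, and take $\beta\in(0,1)$ at least as large as all of their exponents. Sublevel sets are compact, so these neighbourhoods contain $\{e=0,\ |R-R_*|\le c\}$ for small $c$.

**Part (c).** Apply (b) with $R_*=R_{\min}$. For small $\varepsilon'$, the field $V$ does not vanish on $\{e=0,\ \varepsilon'/2\le R-R_{\min}\le\varepsilon'\}$. The compactness argument of part (a) gives a positive lower bound that persists for small $|e|$. ∎

### A.2 Global convergence

*Proof of Lemma 4.2.* Fix $T\in\mathcal T_0$, and let $\varphi(\tau)$ be the slow flow from $\theta^T$. By Lemma 4.1(a), it stays in a set $\mathcal U(\rho,\lambda)$ that does not depend on $T$.

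**Part 1: The flow converges.** Let $R_*=\lim_{\tau\to\infty}R(\varphi(\tau))$. If this value is reached in finite time, the flow is constant afterwards. Otherwise Lemma 4.1(b) gives, for large $\tau$,

$$-\frac d{d\tau}(R-R_*)^{1-\beta}=(1-\beta)(R-R_*)^{-\beta}\|V\|^2\ge c\|V\| .$$

So the path has finite length. It converges to a state $\varphi_\infty\in\mathcal U(\rho,\lambda)$ with $e=0$ and $V=0$. The vectors $s(\tau)$ and $\mu(\tau):=H^{-1}J\nabla R$ converge to their values $s^\infty,\mu^\infty$ at this state.

Since $V=J^*\mu-\nabla R$, each neuron of sign $b$ follows the equation

$$\dot w=\nabla F^b_\tau(w),\qquad F^b_\tau(w)=\sum_i\Big(b\,\mu_i(\tau)-\frac1{s_i(\tau)}\Big)\sigma(w^\top x_i).$$

This field is globally Lipschitz in $w$, so its flow maps are homeomorphisms of $\mathbb R^d$. The vector $T_+(g)$ has full support. Hence the positive neurons have full support at every finite time.

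**Part 2: The limit $F=\lim_\tau F^+_\tau$ is nonpositive.** We follow the escape idea of Chizat & Bach (2018). Suppose that $\max_{\mathbb S}F>0$. Applying Sard's theorem face by face, as above, gives a regular value $a\in(0,\max_{\mathbb S}F)$ of $F$ on $\mathbb S$.

For a nonzero positive neuron with direction $v=w/|w|$, homogeneity gives

$$\dot v=\nabla_{\mathbb S}F^+_\tau(v),\qquad \frac d{d\tau}\log|w|=2F^+_\tau(v).$$

We have $F^+_\tau\to F$ in $C^1(\mathbb S)$. So from some time $\tau_0$ on, $\langle\nabla_{\mathbb S}F,\nabla_{\mathbb S}F^+_\tau\rangle>0$ on the compact set $\{F=a\}$, and $F^+_\tau\ge a/2$ on $\{F\ge a\}$.

A neuron with $F(v)>a$ at time $\tau_0$ therefore keeps this property, and its norm grows at least like $e^{a(\tau-\tau_0)}$. By full support, such neurons have positive probability. This contradicts $\|\varphi(\tau)\|\le\rho$.

**Part 3: The limit is a global minimizer.** Homogeneity gives $\langle\nabla u_i,\theta\rangle=2u_i$ and $\langle\nabla s_i,\theta\rangle=2s_i$. Pairing $V(\varphi_\infty)=0$ with $\varphi_\infty$ yields $\sum_i\mu_i^\infty\bar y_i=n$.

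By Assumption 2, $\bar y_i=\int\sigma(v^\top x_i)\,d\nu(v)$ for some $\nu\ge0$. Part 2 now gives

$$0\ge\int F\,d\nu=\sum_i\Big(\mu_i^\infty-\frac1{s_i^\infty}\Big)\bar y_i=\sum_i\Big(1-\frac{\bar y_i}{s_i^\infty}\Big).$$

Every term of the last sum is nonnegative, because $s_i^\infty\ge\bar y_i$. So $s^\infty=\bar y$ and $R_*=R_{\min}$.

**Part 4: Uniformity.** By Grönwall's inequality, $R(\varphi(\tau))$ is continuous in $T$ for each $\tau$. It decreases in $\tau$ to $R_{\min}$. By Dini's theorem, the convergence is uniform on the compact set $\mathcal T_0$. ∎

### A.3 One visit and one epoch

Consider a visit to sample $i$ from $\theta\in\mathcal U$, with step length $\hat h=\kappa h$. Call the next two states $\theta'$ and $\theta''$, and put $q=|e_i|/\sqrt{H_{ii}}$. We say that the visit *cancels* if its two steps use opposite signs. All constants here depend only on $n,\rho,\lambda$.

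**The residual.** Let $\delta_i$ be the $i$-th coordinate vector. By (3) and the Lipschitz bound on the gradients,

$$e'=e-\hat h\operatorname{sgn}(e_i)\,\frac{H\delta_i}{\sqrt{H_{ii}}}+O(h^2).$$

In particular $\operatorname{sgn}(e_i)\,e_i'=\sqrt{H_{ii}}\,(q-\hat h)+O(h^2)$. Hence

$$q\le\hat h-Ch^2\quad\Longrightarrow\quad\text{the visit cancels}. \tag{11}$$

The matrix $H^{-1}$ changes by $O(h)$ in one step. Therefore

$$Q'-Q=-2\hat hq+\hat h^2+O\big(h(|e|+h)^2\big),\qquad q'=|q-\hat h|+O\big(h(|e|+h)\big).$$

Apply the first identity to the second step as well, and add. Since $q+|q-\hat h|-\hat h=2(q-\hat h)_+$, we get

$$Q''-Q=-4\hat h\,(q-\hat h)_++O\big(h(|e|+h)^2\big). \tag{12}$$

**The weights.** The first step is $\theta'=\theta+\gamma b\,(\theta^\top x_i)_+x_i$, with $\gamma=\hat h\operatorname{sgn}(e_i)/\sqrt{s_i}$. For small $h$ we have $|\gamma|<1$, so $(\theta'^\top x_i)_+=(1+\gamma b)(\theta^\top x_i)_+$. Let $\gamma'$ be the coefficient of the second step. We obtain the exact identity

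$$\theta''-\theta=\frac{\gamma+\gamma'}2\,\nabla u_i(\theta)+\frac{\gamma\gamma'}2\,\nabla s_i(\theta). \tag{13}$$

We have $s_i'=s_i+O(h)$. So if the visit cancels,

$$\gamma+\gamma'=O(h^2),\qquad \gamma\gamma'=-\hat h^2/s_i+O(h^3). \tag{14}$$

*Proof of Lemma 4.3.* During an epoch the state moves by at most $4nh$, so it stays in $\mathcal U(2\rho,\lambda/2)$. Both $e$ and $\sqrt Q$ change by $O(h)$. This gives the first claim.

Let $Q_0$ be the value at the start of the epoch. At the visit to the sample whose residual was largest at the start, $q\ge c\sqrt{Q_0}-Ch$. Summing (12) over the epoch shows that the change in $Q$ is at most

$$-ch\sqrt{Q_0}+Ch^2+Ch\big(\sqrt{Q_0}+h\big)^2 .$$

For $C_1h\le\sqrt{Q_0}\le c_1$, with $C_1$ large and $c_1$ small, this is at most $-(c/2)h\sqrt{Q_0}$. So $\sqrt Q$ drops by at least $ch/4$. Decrease $c_1$ to $c/4$ if necessary. ∎

### A.4 The oscillation follows the slow flow

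*Proof of Lemma 4.4.*

**Part 1: Concentration.** Let $q_j$ be the value of $q$ at visit $j$. On regular visits define

$$I_j=\mathbb 1\{\text{visit }j\text{ does not cancel}\},\qquad D_j=(q_j/h-\kappa_j)_+,\qquad Y_j=(\kappa_j^2-7/3)\,(\Pi\nabla\log s_{i_j})(\theta_j).$$

Set all three to zero on other visits. They are bounded. Regularity is decided before $\kappa_j$ is drawn, and $\mathbb E\kappa_j^2=7/3$. So $\mathbb E_jY_j=0$, where $\mathbb E_j$ is the expectation given the past.

We use the Azuma–Hoeffding inequality in Hilbert space (Pinelis, 1994). A sum of $K$ martingale differences, each of norm at most $C$, exceeds $a$ in norm with probability at most $2\exp(-a^2/(2KC^2))$.

Our intervals have length $K=O(h^{-2})$. On one interval, the sums of $I_j-\mathbb E_jI_j$, of $D_j-\mathbb E_jD_j$ and of $Y_j$ all have norm at most $h^{-3/2}$, except with probability $6\exp(-c/h)$. There are at most $\exp(2h^{-1/2})$ intervals. A union bound gives the stated probability. Work on this event, and fix an interval of regular visits.

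**Part 2: Almost all visits cancel.** Telescope (12), using $Q=O(h^2)$ and $|e|=O(h)$. This gives $h^2\sum_jD_j\le Ch^2+CKh^3$, so $\sum_jD_j\le C/h$.

Let $\pi_j$ be the conditional probability that $\kappa_j\le q_j/h$. Since $\kappa_j$ is uniform on $[1,2]$, we have $\mathbb E_jD_j\ge\pi_j^2/2$. By (11), $\mathbb E_jI_j\le\pi_j+Ch$. Part 1 now gives $\sum_j\pi_j^2\le Ch^{-3/2}$. By Cauchy–Schwarz,

$$\sum_jI_j\le\Big(K\sum_j\pi_j^2\Big)^{1/2}+CKh+h^{-3/2}\le Ch^{-7/4}. \tag{15}$$

**Part 3: Summing the drift.** Put $Z=\theta+J^\dagger e$, which is within $O(h)$ of $\theta$. Consider a regular visit with displacement $\Delta$. We have $\|\Delta\|\le4h$ and $e''=e-J\Delta+O(\|\Delta\|^2)$. Therefore

$$Z''-Z=\Delta+J^\dagger(\theta)(e''-e)+\big(J^\dagger(\theta'')-J^\dagger(\theta)\big)e''=\Pi\Delta+O(h\|\Delta\|).$$

Since $\Pi\nabla u_i=0$, identity (13) gives $\Pi\Delta=\frac12\gamma\gamma'\,\Pi\nabla s_i$. This is $O(h^2)$ for every visit. If the visit cancels, then (14) applies and $\|\Delta\|=O(h^2)$. In both cases

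$$Z_{j+1}-Z_j=-\frac{\kappa_j^2h^2}2\,(\Pi\nabla\log s_{i_j})(\theta_j)+O(h^3+I_jh^2).$$

Sum over the interval. By (15), the errors total $O(h^{1/4})$. By Part 1, replacing $\kappa_j^2$ with $7/3$ costs $O(h^{1/2})$.

In a complete epoch each sample occurs once and the state moves by $O(h)$. So the main terms of that epoch sum to $\tau_h\sum_jV(\theta_j)+O(h^3)$. There are $O(h^{-2})$ complete epochs. The at most two incomplete ones contribute $O(h^2)$. This proves (6). ∎

## B SGD STAYS IN THE KERNEL REGIME

*Proof of Proposition 3.2.* Work on the event (8) with $\zeta\le\Lambda^{-2}$, and put $\gamma=\alpha^2\eta$. An SGD step is $\theta\leftarrow\theta+\kappa_k\gamma e_i\nabla u_i$. In the ball $\mathcal B$, and for $|e|\le1$, it changes $Q$ by

$$-2\kappa_k\gamma e_i^2+O(\gamma^2|e|^2+\gamma|e|^3).$$

During an epoch, both the path length and the change in $e$ are $O(\gamma|e|)$. So if $\gamma$ and $|e|$ are small, each epoch multiplies $\sqrt Q$ by at most $1-c\gamma$.

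Initially $\sqrt Q\le C/\Lambda$. Summing the geometric series bounds the total path length by $C/\Lambda$. For large $\Lambda_0$ the iterates therefore never leave $\mathcal B$, and $e\to0$. The derivation of (9) used only this bound on the path length and the fact that each step is a multiple of some $\nabla u_i$. So (9) holds at all times. ∎

## C SAMPLE COMPLEXITY

*Proof of Theorem 3.3(a).*

**Uniform estimates.** For $v\in\mathbb S$, the variable $\sigma(v^\top x)$ has mean $1/(2d)$ and subexponential norm $O(1/d)$. It is 2-Lipschitz in $v$. Let $\xi_i$ be independent uniform signs, and set

$$S_1=\sup_{v\in\mathbb S}\Big|\frac1n\sum_i\sigma(v^\top x_i)-\frac1{2d}\Big|,\qquad S_2=\sup_{v\in\mathbb S}\Big|\frac1n\sum_i\xi_i\,\sigma(v^\top x_i)\Big| .$$

Apply Bernstein's inequality on a $1/n$-net of size at most $(3n)^d$. Since $n\ge Cd\log n$, this gives $\mathbb ES_1+\mathbb ES_2\le(C/d)\sqrt{d\log n/n}$.

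Let $\mathcal F$ be the set of functions $\int\sigma(v^\top x)\,d\nu(v)$ with $\nu$ signed and of total variation at most $23d$. Put

$$S_3=\sup_{\psi\in\mathcal F}\Big(\mathbb E_x|\psi(x)|-\frac1n\sum_i|\psi(x_i)|\Big)\ge0 .$$

Symmetrization and contraction give $\mathbb ES_3\le46d\,\mathbb ES_2$. By Markov's inequality, with probability at least $1-\delta$,

$$dS_1+S_3\le\frac C\delta\sqrt{\frac{d\log n}n}\le\frac14 . \tag{16}$$

**Theorem 3.1 applies.** On the event (16) we have $c_X\ge n/(4d)$. Almost surely no two inputs are parallel. The function $\tilde f$ is a positive network, so $y\in\mathcal C$.

By linear independence and the density of $(v_j)$, some $n$ of the vectors $(\sigma(v_j^\top x_i))_i$ form a basis of $\mathbb R^n$. Given the inputs and the other $U_j$, the vector $y$ therefore has a density. So it almost surely avoids the exceptional null set.

**The mass is small.** The measure of $\tilde f$ has mass at most $2d+1$. By (16), $\frac1n\sum_iy_i\le2$.

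Let $L(W)\le1/n$ and $N_-(W)\le1$. Write $f=f_+-f_-$, splitting the neurons by sign. Then $f_-\le1$ on $\mathbb S$, and $\frac1n\sum_i|f(x_i)-y_i|\le\sqrt2/n\le1$. Using (16) again,

$$\frac{N(W)}{4d}\le\frac1n\sum_i(f_++f_-)(x_i)=\frac1n\sum_i(f+2f_-)(x_i)\le5 .$$

So $N(W)\le20d$, and $\psi=f-\tilde f$ belongs to $\mathcal F$.

**The test error.** We have $\mathbb E_x|\psi|\le\sqrt2/n+S_3$. Every member of $\mathcal F$ has subexponential norm $O(1)$. Truncating at level $C\log n$ gives

$$\mathbb E_x\psi^2\le C\log n\cdot\mathbb E_x|\psi|+\frac1n\le\frac C\delta\sqrt{\frac{d\log^3n}n}\le\frac\varepsilon4$$

for large $C_0$. Finally, $\mathrm{Err}(f)\le2\,\mathbb E_x\psi^2+2\chi^2\le\varepsilon$. ∎

*Proof of Theorem 3.3(b).* This is the standard dimension argument (Kamath et al., 2020; Ghorbani et al., 2021). Let $P_k$ be the projection onto spherical harmonics of degree $k$. That space has dimension $n_k=\Theta_k(d^k)$. Put $\omega_{k,d}=\|P_kf^\star\|_{L^2}$, which does not depend on $v$.

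We have $f^\star=2z_+^2$ with $z=\sqrt d\,v^\top x$. As $d\to\infty$, the variable $z$ converges to a standard Gaussian, together with all its moments. So $\omega_{k,d}$ converges to the absolute value $\omega_k$ of the $k$-th normalized Hermite coefficient of $2z_+^2$. Three integrations by parts give

$$\omega_k=\frac{4\,|\mathrm{He}_{k-3}(0)|}{\sqrt{2\pi\,k!}},$$

which is positive for odd $k\ge3$.

Condition on the inputs. The space $P_k\mathcal K$ has dimension at most $n$ and does not depend on $v$. By rotation invariance, the second moment of $P_kf^\star$ over $v$ is isotropic in the space of harmonics. So its squared projection onto $P_k\mathcal K$ has mean at most $\omega_{k,d}^2\,n/n_k$.

By Markov's inequality, this squared projection is at most $\omega_{k,d}^2/2$ with probability at least $1-2n/n_k$. In that case every $f\in\mathcal K$ satisfies

$$\mathrm{Err}(f)\ge\|P_k(f-f^\star)\|_{L^2}^2\ge\omega_{k,d}^2/2 .$$

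Take $\varepsilon_k=\omega_k^2/4$. The argument used only that $\mathcal K$ has dimension at most $n$ and is independent of $v$, so it applies to any fixed kernel. ∎
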